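# Arrival-Order Independence in Online Computation of Order Statistics: Same Law versus Same Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantiles of a table do not depend on the order in which its rows are scanned, but the outputs of space efficient quantile algorithms do. We ask how much memory it takes to remove this dependence. We work in the single pass comparison model and count stored values. The rank error is $\epsilon N$, the failure probability is $\delta\le 1/16$, and $N$ is the length of the input. The question has two readings, with quadratically different answers.

First, the *distribution* of the output can be made exactly independent of the arrival order. We give an algorithm that does so with $O(\epsilon^{-1}\log^2\log\delta^{-1})$ stored values, without knowing $N$. For the median and constant $\delta$ this is optimal. To our knowledge, the previous best with this property was uniform sampling, with $O(\epsilon^{-2}\log\delta^{-1})$ values.

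Second, if the *output itself* must be independent of the order for each random seed, nothing beats sampling. Let $\phi\le 1/2$, $\epsilon\le\phi/8$ and $Q=(\phi/\epsilon)^2\ln\delta^{-1}$. The $\phi$-quantile then requires $\Theta(\min\{Q,\lceil\phi N\rceil\})$ stored values if $N$ is known, and $\Theta(Q\log\phi^{-1})$ if it is not. The lower bounds hold even with row identifiers and unlimited auxiliary memory.

## 1 Introduction

Let a table have $N$ rows, ranked by value. A row is an *$\epsilon$-approximate $\phi$-quantile* if its rank lies between $\lceil(\phi-\epsilon)N\rceil$ and $\lceil(\phi+\epsilon)N\rceil$, where $0<\epsilon\le\min\{\phi,1-\phi\}$. We study single pass algorithms that return such a row with probability at least $1-\delta$, for every table and every arrival order.

Manku, Rajagopalan and Lindsay [MRL99] ask that the efficiency and correctness of such an algorithm be uninfluenced by how the data arrive. Their paper contains methods of two kinds. Reservoir sampling and their estimator for extreme values treat all arrival orders exactly alike. Their main algorithm uses far less memory than a reservoir, but only its error *bound* is the same for all orders. This article asks whether that loss is necessary.

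### 1.1 Database Applications

The scan order of a table changes with the query plan, the choice of index and the degree of parallelism. Regression tests, caches and replicas all benefit if a query with a fixed random seed returns the same row under every plan. The DataSketches library calls this *absolute order insensitivity* and does not promise it in general [DS].

For statistical use a weaker property suffices. If the rank of the output has one known distribution for all inputs, then one calibration gives exact error probabilities for every table and plan.

### 1.2 The Model

Each row has a *key*, which is a positive integer, and a *value*. Keys are distinct, and so are values. An algorithm draws a random seed $\omega$ and is deterministic thereafter. It may read keys and has unlimited control memory.

Values are opaque. They can be held in cells and compared with each other or with the arriving value. A value that is not held is lost, and the answer must be a held row. The *space* of the algorithm is the largest number of cells occupied between arrivals.

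We call an algorithm

* **law-invariant** if, for every table, the distribution of the answer is the same for all arrival orders;
* **answer-invariant** if, for every table and every seed, the answer is the same for all arrival orders.

The second property implies the first. Any summary whose state is a function of the seed and the set of rows is answer-invariant. This includes every summary built from single rows by an exactly commutative and associative merge.

### 1.3 Our Contributions

Theorem 1 gives a law-invariant algorithm that uses $O(\epsilon^{-1}\log^2\log\delta^{-1})$ space for $\delta\le1/16$, without knowing $N$. It is within a factor $O(\log\log\delta^{-1})$ of the best algorithm known with no invariance requirement. The main ingredient is a block sampler that holds two values and whose error has the same distribution for every block.

Theorem 2 determines the space of answer-invariant algorithms up to absolute constants, for $\phi\le1/2$, $\epsilon\le\phi/8$ and $\delta\le 1/16$. With $Q=(\phi/\epsilon)^2\ln\delta^{-1}$, it is $\Theta(\min\{Q,\lceil\phi N\rceil\})$ for known $N$ and $\Theta(Q\log\phi^{-1})$ for unknown $N$. The upper bounds are routine variants of hash-based sampling. The contribution is the lower bounds.

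For the median, with $N$ unknown, the bounds compare as follows.

| Requirement | Space for constant $\delta$ | Space for general $\delta$ |
|---|---|---|
| None [KLL16] | $\Theta(\epsilon^{-1})$ | $O(\epsilon^{-1}\log\log\delta^{-1})$ |
| Same law (Theorem 1) | $\Theta(\epsilon^{-1})$ | $O(\epsilon^{-1}\log^2\log\delta^{-1})$ |
| Same answer (Theorem 2) | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2}\log\delta^{-1})$ |

### 1.4 Related Work and Connections

Answer invariance is related to history independence [NT01] and to order- and duplicate-insensitive synopses [NGSA04]. Those notions constrain the memory state, whereas we constrain only the output. Pseudo-deterministic streaming [GGMW20] fixes the input and varies the seed, whereas we fix the seed and vary the order.

The comparison model matters. Over a bounded universe $U$, linear sketches are answer-invariant and use nearly $\epsilon^{-1}$ times $\mathrm{polylog}\,|U|$ words [WLYC13, BKM+26].

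We borrow several ideas. Recording a random rounding offset and subtracting it later is *subtractive dither* [Rob62, GS93]. Simulating an analytic function of an unknown probability through its power series is familiar from Bernoulli factories [NP05]. The heredity property in our lower bound is Sen's condition $\alpha$ for choice functions [Sen71]. The counting argument that accompanies it is in the spirit of the sampling lemma of Gärtner and Welzl [GW01].

## 2 Antecedents

### 2.1 Single Pass Algorithms

The collapse trees of [MP80, MRL98] use $O(\epsilon^{-1}\log^2\epsilon N)$ space. Greenwald and Khanna [GK01] achieve $O(\epsilon^{-1}\log\epsilon N)$, which is optimal for deterministic comparison algorithms [CV20]. The non-uniform sampling of [MRL99] removes the dependence on $N$.

Agarwal et al. [ACH+13] randomize the collapse. Karnin, Lang and Liberty [KLL16] add geometrically shrinking buffers and obtain $O(\epsilon^{-1}\log^2\log\delta^{-1})$. They improve this to $O(\epsilon^{-1}\log\log\delta^{-1})$ using [GK01]. For the median, $\Omega(\epsilon^{-1})$ is necessary even for constant $\delta$.

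None of these is designed to be law-invariant. The error of a randomized collapse is zero or nonzero according to a parity that the arrival order controls. The error of block sampling depends on how well each block is mixed. A reservoir [Vit85] is law-invariant, but needs $\Theta(\epsilon^{-2}\log\delta^{-1})$ values for the median.

**Problem 1** *Is there a law-invariant algorithm that does not know $N$ and whose space is linear in $\epsilon^{-1}$?*

### 2.2 Extreme Values

Sampling rows by a hash of their keys [Bro97, GT01] is answer-invariant. For small $\phi$ one can retain only the smallest sampled values. This is the estimator of [MRL99, Section 7], whose sampling rate depends on $N$. Versions with several sampling rates appear in [GZ03, ZLX+06].

Without invariance, relative error summaries answer extreme quantile queries in space nearly linear in $\phi/\epsilon$, times logarithmic factors. See [DV26] for the current bounds. We know of no lower bound that charges for invariance.

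**Problem 2** *How much space does an answer-invariant algorithm need, as a function of $\phi$, $\epsilon$ and $\delta$? Does it help to know $N$?*

## 3 The Law-Invariant Algorithm

We keep the three operations of [MRL99], namely NEW, COLLAPSE and OUTPUT. The buffer sizes follow [KLL16]. The new element is a real *offset* $c$, initially zero, which NEW and COLLAPSE adjust. As the model permits, we use exact real arithmetic and sample from explicit densities. We do not optimize running time.

Set
$$L=\lceil\log_2(64\ln(2/\delta))\rceil .$$
Let $k=2^a$ be the least power of two with $k\ge(L+2)/\epsilon$. Put $D=a+L$ and $M=k2^D=k^22^L$.

Each arriving row is treated as $M$ consecutive *copies*, with ties broken by arrival. This avoids a separate treatment of short inputs. The algorithm holds weighted copies, together with the smallest and largest rows seen. For a row $x$, define
$$\hat r(x)=c+\text{total weight of the held weighted copies with value at most that of }x .$$
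This is an estimate of $M\cdot\mathrm{rank}(x)$.

### 3.1 NEW Operation

Let
$$g(v)=\frac{1}{8\pi\cosh(v/8)},$$
which is a probability density on the real line. NEW consumes a block of $w$ copies as follows.

1. Choose one copy $y$ uniformly at random.
2. Independently, draw $S\ge1$ with $\Pr[S=s]=2^{-s}$. Sample $S$ copies uniformly with replacement, keeping only their maximum $z$.
3. Let $I=1$ if $z\le y$, and $I=0$ otherwise. Draw $V$ from the density
$$g(v)+I\cdot\frac{(-2)^S g^{(S)}(v)}{S!}. \tag{1}$$
4. Add $wV-(w+1)/2$ to $c$, and return $y$ with weight $w$.

Lemma 1 shows that (1) is a density. The sampled positions need not be stored: at the $t$-th copy, each draw not yet placed lands there with probability $1/(w-t+1)$. So NEW uses two cells however large $S$ is. The economy of extreme values observed in [MRL99] is thus what makes the sampler work.

### 3.2 COLLAPSE Operation

COLLAPSE sorts an even number of copies, all of the same weight $w$, and draws a fair bit $u$. It keeps the odd positions if $u=1$ and the even positions if $u=0$. The survivors receive weight $2w$, and $w(\frac12-u)$ is added to $c$.

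### 3.3 COLLAPSE Policy

There are levels $0,\dots,D$. Level $e$ has capacity
$$\kappa_e=\begin{cases}2k\cdot2^{-\lfloor(a-e)/2\rfloor}&0\le e<a,\\ 2k&a\le e\le D.\end{cases}$$
The first row is represented exactly, by $k$ copies of weight $2^D$ at level $D$.

*Phase* $i=0,1,\dots$ processes rows $2^i+1,\dots,2^{i+1}$. Their copies are cut into $M$ consecutive blocks of size $2^i$. NEW is invoked on each block, and its result enters level 0. A full level is collapsed at once. The survivors move up one level, except that those of level $D$ stay there.

The capacities are nondecreasing powers of two, so no level overflows. During phase $i$, level $e$ receives $M/2^e$ copies of weight $2^{i+e}$. For $e<D$ this number is a multiple of $\kappa_e$, so the level is empty when the phase ends. Level $D$ starts with $k$ copies and receives $k$ more. It is therefore collapsed exactly once, at the end of the phase, leaving $k$ copies of the weight needed for the next phase.

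Note that the sequence of operations and their weights depends on $N$ alone.

### 3.4 OUTPUT Operation

If a block is unfinished, OUTPUT completes it with dummy copies larger than every row. It includes the result of that NEW in $\hat r$ and performs no further collapse. This can be done on a scratch copy of the state, so that the input may continue.

OUTPUT returns the smallest row $x$ with $\hat r(x)\ge\phi MN$, or the largest row if there is none. The function $\hat r$ is nondecreasing and jumps only at held values. Hence the answer is the minimum, the maximum or another held row.

## 4 Analysis of the Algorithm

Fix a table, an arrival order and a row $x$. Call a copy *low* if its value is at most that of $x$. The error $\hat r(x)-M\cdot\mathrm{rank}(x)$ is a sum of increments, one per operation. We show that the distribution of each increment does not depend on how many low copies the operation receives.

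### 4.1 The Sampling Error

**Lemma 1** *For all real $v$ and all $s\ge1$, we have $|g^{(s)}(v)|/s!\le2^{-s}g(v)$. Consequently (1) is a probability density.*

**Proof:** For real $t,\alpha,\beta$ we have $|\cosh(t+i\beta)|\ge\cosh t\cdot|\cos\beta|$ and $\cosh(t+\alpha)\ge e^{-|\alpha|}\cosh t$. Hence $g$ is analytic on the complex disc of radius 4 about $v$, and there
$$|g|\le\frac{e^{1/2}}{\cos(1/2)}\,g(v)<2g(v).$$
Cauchy's estimate gives $|g^{(s)}(v)|/s!\le2\cdot4^{-s}g(v)\le 2^{-s}g(v)$. So (1) is nonnegative. Also $g^{(s)}$ is integrable and $g^{(s-1)}$ vanishes at $\pm\infty$. Thus $g^{(s)}$ integrates to zero, and (1) integrates to one. □

**Lemma 2** *For every block of size $w$, the increment of NEW is distributed as $U_w+wG$. Here $U_w$ is uniform on $\{1,\dots,w\}$ shifted by $-(w+1)/2$, and $G$ is independent of $U_w$ with density $g$.*

**Proof:** Let $R$ be the rank of $y$ within the block, and put $\rho=R/w$. Then $\Pr[I=1\mid R,S]=\rho^S$. Given $R$, the density of $V$ is therefore
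$$g(v)+\sum_{s\ge1}2^{-s}\rho^s\,\frac{(-2)^sg^{(s)}(v)}{s!}=g(v-\rho).$$
The Taylor series converges because $\rho\le1$. So $wV=R+wG$, where $G$ has density $g$ and is independent of $R$.

If the block has $r$ low copies, the increment is
$$\big(w\cdot\mathbf 1[R\le r]+R-r\big)-\frac{w+1}{2}+wG .$$
The expression in parentheses is the representative of $R-r$ modulo $w$ in $\{1,\dots,w\}$. It is uniform for every $r$. □

### 4.2 The Tree Error

**Lemma 3** *For every input of weight $w$, the increment of COLLAPSE is $+w/2$ or $-w/2$ with equal probability.*

**Proof:** If $r$ input copies are low, then $\lfloor(r+u)/2\rfloor$ survivors are low. The increment is
$$2w\left\lfloor\frac{r+u}{2}\right\rfloor-wr+w\left(\tfrac12-u\right)=w\left(\tfrac12-((r+u)\bmod2)\right).$$
The bit $(r+u)\bmod 2$ is fair for every $r$. □

### 4.3 Putting It All Together

Let $Z_N$ be a sum of independent variables: one $U_w+wG$ for each NEW of size $w$, and one fair $\pm w/2$ for each COLLAPSE of weight $w$. The sum ranges over the operations performed on $N$ rows, including the NEW completed by OUTPUT. Its distribution depends only on $N$, $\epsilon$ and $\delta$.

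**Lemma 4** *For every table and arrival order, the rank of the answer is distributed as $\lceil\phi N-Z_N/M\rceil$, clipped to the interval $[1,N]$.*

**Proof:** Each operation uses fresh randomness. By Lemmas 2 and 3, its increment has the stated distribution conditionally on all earlier operations. Hence, for each fixed row $x$, the error is distributed as $Z_N$.

Let $x_q$ be the row of rank $q<N$. The answer has rank at most $q$ exactly when $\hat r(x_q)\ge\phi MN$. This has probability
$$\Pr[Mq+Z_N\ge\phi MN]=\Pr\big[\lceil\phi N-Z_N/M\rceil\le q\big].\qquad\square$$

**Lemma 5** *If $\delta\le1/16$, then $\Pr[|Z_N|>\epsilon MN]\le\delta$.*

**Proof:** Only phases with $2^i\le N$ contribute. Over these phases, $\sum2^i\le2N$ and $\sum4^i\le\frac43N^2$.

We bound the collapses at levels $e\ge a$ deterministically. In phase $i$, each of the $L$ levels $a\le e<D$ is collapsed at most $M/(2^e\cdot2k)$ times, so it contributes at most $2^iM/(4k)$ in absolute value. Level $D$ contributes at most $2^iM/(2k)$. The total over all phases is at most
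$$\frac{(L+2)MN}{2k}\le\frac{\epsilon MN}{2}.$$

Let $Z'$ be the sum of the remaining terms. In phase $i$, the squared sizes of the NEW operations sum to at most $4^iM$. The squared weights of the collapses at level $e=a-d$ sum to at most
$$\frac{M}{2^e\kappa_e}\,4^{i+e}=4^iM\cdot2^{-\lceil d/2\rceil-1}.$$
Summing over $d\ge1$ again gives at most $4^iM$.

By Hoeffding's lemma, $U_w$ and a fair $\pm w/2$ each have moment generating function at most $\exp(\lambda^2w^2/8)$. The hyperbolic secant distribution satisfies
$$\mathbf E e^{tG}=1/\cos(4\pi t)\le\exp(158t^2)\qquad\text{for }|t|\le1/(4\pi).$$
Therefore, for $|\lambda|N\le1/(4\pi)$,
$$\mathbf Ee^{\lambda Z'}\le\exp\left(\tfrac43\left(158+\tfrac14\right)\lambda^2MN^2\right)=\exp(211\lambda^2MN^2).$$
Markov's inequality with $\lambda=\pm\epsilon/(844N)$ gives
$$\Pr[|Z'|>\epsilon MN/2]\le2\exp(-\epsilon^2M/3376).$$
Since $L\ge7$, we have $\epsilon^2M\ge(L+2)^22^L\ge81\cdot64\ln(2/\delta)$. The last probability is thus at most $\delta$. □

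### 4.4 Space Complexity

The capacities sum to at most $2k(L+1)+6k$. Four more cells hold $y$, $z$, the minimum and the maximum. The total is $O(L^2/\epsilon)$.

If $|Z_N|\le\epsilon MN$, the rank described in Lemma 4 lies between $\lceil(\phi-\epsilon)N\rceil$ and $\lceil(\phi+\epsilon)N\rceil$. This settles Problem 1.

**Theorem 1** *Let $0<\epsilon\le\min\{\phi,1-\phi\}$ and $0<\delta\le1/16$. In the model of Section 1.2, there is a law-invariant algorithm that does not know $N$, uses $O(\epsilon^{-1}\log^2\log\delta^{-1})$ space, and returns an $\epsilon$-approximate $\phi$-quantile with probability at least $1-\delta$. The distribution of the rank of its answer depends only on $N,\phi,\epsilon$ and $\delta$.* □

## 5 The Cost of Answer Invariance

In Sections 5 and 6 we assume
$$0<\phi\le\tfrac12,\qquad0<\epsilon\le\phi/8,\qquad0<\delta\le\tfrac1{16},$$
and we write $Q=(\phi/\epsilon)^2\ln\delta^{-1}$.

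Fix a correct answer-invariant algorithm with space $m$. We will show that, once half of the rows near the quantile are fixed, only $O(m)$ of the others can influence the answer. The algorithm then has no more statistical power than a sample of that size.

Since values are only compared, a table can be identified with the *word* that lists its keys in increasing order of value. A table is *admissible* if the algorithm is required to handle it. These are the tables with $N$ rows when $N$ is known, and all tables otherwise. For a fixed seed, the key of the answer is a function $F(X)$ of the admissible word $X$.

### 5.1 Essential Rows

Fix the seed, and let $A$ be a word no longer than some admissible word. A key $i\in A$ is *essential in $A$* if some admissible $X$ contains $A$ as a subsequence and one of the following holds:

* $F(X)=i$;
* some key $j\notin A$ is adjacent to $i$ in $X$, and exchanging $i$ and $j$ changes $F(X)$.

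**Lemma 6** *(a) If $i$ is essential in $A$, it is essential in every subsequence of $A$ that contains it. (b) At most $m$ keys are essential in $A$.*

**Proof:** For (a), use the same $X$ and $j$.

For (b), feed the rows of $A$ first, in increasing order. Suppose that $i$ is not held afterwards. Continue with the remaining rows of any admissible $X$ containing $A$. The answer cannot be $i$.

Now exchange $i$ with an adjacent $j\notin A$, and feed the same sequence of keys. The only comparison whose outcome changes is that of $i$ with $j$. It is never made, since $i$ is lost before $j$ arrives. The two runs therefore return the same key. By answer invariance, these keys are the values of $F$ on the two tables. So $i$ is not essential, and every essential key is held. □

Fix a finite set $K$ of keys, at least as large as every table constructed below. Take a random seed and a uniformly random word of $s+1+t$ distinct keys from $K$. Let $\gamma(s,t)$ be the probability that the key in position $s+1$ is essential in this word. Lemma 6 gives
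$$\gamma\text{ is nonincreasing in each argument},\qquad\sum_{s+t=\ell}\gamma(s,t)\le m. \tag{2}$$

### 5.2 A Random Table

Let $N$ be an admissible size with $\phi N\ge2Q$. Put
$$n=\lfloor\phi N/2\rfloor,\qquad B=\lfloor N/8\rfloor,\qquad\theta=4\epsilon/\phi\le\tfrac12 .$$
Since $N\ge24$, we have $n\le3B$ and $2B\le N-3n$.

The table has four parts:

* a *left pad* of $n$ rows with fixed negative values;
* two *groups* of $n$ rows each, with independent values in $[0,1]$;
* a *right pad* of $N-3n$ rows with fixed values above 1.

Distinct keys from $K$ are assigned to the rows uniformly at random, independently of the values and the seed.

Let $p_\pm$ be the density equal to $1\pm\theta$ on $[0,\frac12]$ and to $1\mp\theta$ on $(\frac12,1]$. Under $P_{++}$ both groups have density $p_+$, and under $P_{--}$ both have density $p_-$. Under $P_{+-}$ the first group has density $p_+$ and the second has $p_-$. Let $\mathcal L$ be the event that the answer has value at most $\frac12$.

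**Lemma 7** *$P_{++}(\mathcal L^c)\le2\delta$ and $P_{--}(\mathcal L)\le2\delta$.*

**Proof:** Let $C$ be the number of rows with value at most $\frac12$. Under the two distributions its mean is $2n\pm\theta n$, which is within $5/2$ of $(\phi\pm2\epsilon)N$. By Hoeffding's inequality, $C$ deviates from its mean by more than $\epsilon N/2$ in a given direction with probability at most $\exp(-\epsilon^2N/(2\phi))\le\delta$.

Our assumptions give $\epsilon N\ge2(\phi/\epsilon)\ln\delta^{-1}>40$. So, except with probability $\delta$, we have $C\ge\lceil(\phi+\epsilon)N\rceil$ under $P_{++}$ and $C<(\phi-\epsilon)N$ under $P_{--}$. In the first case a correct answer implies $\mathcal L$, and in the second it implies $\mathcal L^c$. The answer is incorrect with probability at most $\delta$. □

### 5.3 Few Rows Matter

Call one group *frozen* and the other *free*. Let $y_1,\dots,y_n$ be the frozen keys in increasing order of value. For an integer $b\in[B,2B-1]$, let $Y$ be the word formed by the left pad, then $y_1,\dots,y_n$, then the first $b$ keys of the right pad.

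For a free key $i$, define the following events.

* $E_t$, for $0\le t\le n$: the key $i$ is essential in the word obtained from $Y$ by inserting $i$ directly after its first $n+t$ keys.
* $D_t$, for $1\le t\le n$: the key $i$ is essential in the word obtained from $Y$ by replacing $y_t$ with $i$.

By Lemma 6(a),
$$E_{t-1}\cup E_t\subseteq D_t. \tag{3}$$
Call $i$ *live* if some $D_t$ holds, and *dead* otherwise. For a dead key, no $E_t$ holds either. The set of live keys is determined by the seed, the keys and the frozen values. It does not depend on the free values.

**Lemma 8** *The seed, the keys, the frozen values and the values of the live rows determine the value of the answer.*

**Proof:** Let $i$ be dead. Whatever the free values are, the subsequence of the table on $Y\cup\{i\}$ is the word of some $E_t$, and $i$ is not essential in it. So $i$ is not the answer.

Now move the value of $i$ within $[0,1]$, passing one row at a time. Passing a free row does not change $F$, because that row lies outside $Y\cup\{i\}$. When $i$ passes $y_t$, the subsequence on $(Y\setminus\{y_t\})\cup\{i\}$ is the word of $D_t$. The key $i$ is not essential in this word and $y_t$ lies outside it, so again $F$ does not change.

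Moving the dead rows one at a time therefore changes neither the key of the answer nor its value. □

A union bound over the events $D_t$ would lose a factor $n$. We instead count only the first $t$ at which $D_t$ holds, and then average over $b$.

**Lemma 9** *For some $b\in[B,2B-1]$, the expected number of live rows is at most $4n\gamma(n,B)$.*

**Proof:** Suppose that $t$ is the least index for which $D_t$ holds. If $t>1$, then $E_{t-1}$ fails, since by (3) it would imply $D_{t-1}$. Hence
$$\{i\text{ is live}\}\subseteq E_0\cup\bigcup_{t=1}^n(D_t\setminus E_{t-1}).$$
Each word involved is a uniformly random word of distinct keys. Using $E_{t-1}\subseteq D_t$, we obtain
$$\Pr[i\text{ is live}]\le\gamma(n,n+b)+\sum_{t=1}^n\big[\gamma(n+t-1,\,n-t+b)-\gamma(n+t-1,\,n-t+b+1)\big].$$
Average over the $B$ choices of $b$. Each bracket telescopes, and by monotonicity its average is at most $\gamma(n,B)/B$. So some $b$ satisfies
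$$\Pr[i\text{ is live}]\le(1+n/B)\,\gamma(n,B)\le4\gamma(n,B).$$
There are $n$ free rows. □

### 5.4 Putting It All Together

**Lemma 10** *For every admissible $N$ with $\phi N\ge2Q$, the numbers $n=\lfloor\phi N/2\rfloor$ and $B=\lfloor N/8\rfloor$ satisfy*
$$\gamma(n,B)\ge\frac{Q}{1536\,n}.$$

**Proof:** One of $\mathcal L$ and $\mathcal L^c$ has probability at least $\frac12$ under $P_{+-}$. Call it $\mathcal A$. By Lemma 7, there is $P\in\{P_{++},P_{--}\}$ with $P(\mathcal A)\le2\delta$. The distributions $P_{+-}$ and $P$ differ in just one group. Make that group free, and choose $b$ as in Lemma 9.

Consider the *record* consisting of the seed, the keys, the frozen values and the live values. Its first three components have the same distribution under $P_{+-}$ and $P$, and they determine which rows are live. Given them, the live values are independent, with density $p_+$ under one distribution and $p_-$ under the other.

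In either direction, the Kullback–Leibler divergence between $p_+$ and $p_-$ is
$$\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2 .$$
By the chain rule and Lemma 9, the divergence $\Delta$ of the record under $P_{+-}$ from the record under $P$ satisfies
$$\Delta\le12\theta^2n\gamma(n,B)=192(\epsilon/\phi)^2\,n\gamma(n,B).$$

By Lemma 8, the record determines whether $\mathcal A$ occurs. The data processing inequality gives
$$\Delta\ge\tfrac12\ln\frac1{2\delta}-\ln2=\tfrac12\ln\frac1{8\delta}\ge\tfrac18\ln\frac1\delta,$$
where the last step uses $\delta\le1/16$. Comparing the two bounds proves the lemma. □

## 6 Extreme Values and Unknown N

### 6.1 The Lower Bounds

**Lemma 11** *If $N$ is known, then $m=\Omega(\min\{Q,\lceil\phi N\rceil\})$.*

**Proof:** Suppose first that $\phi N\ge2Q$. Apply (2) with $\ell=\min\{n,B\}\ge n/3$. Every term of the sum is at least $\gamma(n,B)$, so Lemma 10 gives $m\ge Q/4608$.

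Now suppose that $\phi N<2Q$. The algorithm remains correct if $\epsilon$ and $\delta$ are increased. Within our parameter range, this lowers $Q$ continuously to $64\ln16$. So either we can arrange $2Q=\phi N$ and apply the first case, or $\phi N<128\ln16$. In the latter case $m\ge1$ suffices. □

If $N$ is unknown, a single prefix must be ready for continuations of many lengths. Each length makes a different range of ranks essential, and the costs add. Summing over scales in this way follows the lower bound for biased quantiles in [CKMS05].

**Lemma 12** *If $N$ is unknown, then $m=\Omega(Q\log\phi^{-1})$.*

**Proof:** For $\phi>1/16$, apply Lemma 11 with $N$ large. Otherwise, take a large integer $\ell$ and a key set with $|K|\ge\lceil2\ell/\phi\rceil$.

For each integer $n\in[4\phi\ell,\ell]$, put $N=\lceil2n/\phi\rceil$. Then $\lfloor\phi N/2\rfloor=n$ and $\lfloor N/8\rfloor\ge\ell$. Also $\phi N\ge2Q$ once $\ell$ is large. All these sizes are admissible, so Lemma 10 applies to each of them with the same function $\gamma$. By (2),
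$$m\ge\sum_{4\phi\ell\le n\le\ell}\gamma(n,\ell-n)\ge\frac{Q}{1536}\sum_{4\phi\ell\le n\le\ell}\frac1n .$$
As $\ell\to\infty$, the last sum tends to $\ln(1/(4\phi))\ge\frac12\ln\phi^{-1}$. □

### 6.2 Matching Algorithms

Let the seed assign independent uniform hashes in $(0,1]$ to the keys. Put $\eta=\epsilon/\phi$ and
$$k=\lceil12\eta^{-2}\ln(10/\delta)\rceil=O(Q).$$
Both algorithms below also hold the minimum row. They return it whenever the row they ask for does not exist or is not held.

**Lemma 13** *Sample the rows with hash at most $p$, and let $\mu=p\phi N$. Except with probability $2\exp(-\eta^2\mu/3)$, the $\lceil\mu\rceil$-th smallest sampled row exists and is an $\epsilon$-approximate $\phi$-quantile. For $p=1$ it is the exact quantile.*

**Proof:** Failure requires one of two events. The first is that at least $\mu$ of the $\lceil(\phi-\epsilon)N\rceil-1$ smallest rows are sampled; this count has mean at most $(1-\eta)\mu$. The second is that fewer than $\mu$ of the $\lceil(\phi+\epsilon)N\rceil$ smallest rows are sampled; this count has mean at least $(1+\eta)\mu$. Chernoff's bound gives probability at most $\exp(-\eta^2\mu/3)$ for each. □

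**Known $N$.** Take $p=\min\{1,k/(\phi N)\}$. Hold the $\lceil\mu\rceil$ smallest sampled rows and return the $\lceil\mu\rceil$-th. This is answer-invariant, is correct by Lemma 13, and uses $O(\min\{Q,\lceil\phi N\rceil\})$ space.

**Unknown $N$.** For $j\ge0$, let $T_j$ be the set of rows seen with hash at most $2^{-j}$. Let $J$ be the least $j$ with $|T_j|\le k$. Put $h=\lceil\log_2\phi^{-1}\rceil$ and $j_0=\max\{0,J-h\}$.

For each $j\in[j_0,J]$, hold the $4k$ smallest rows of $T_j$, or all of them if there are fewer. Return the $\lceil\mu\rceil$-th smallest row of $T_{j_0}$, where $\mu=\phi N2^{-j_0}$.

These lists can be maintained online. The indices $J$ and $j_0$ never decrease. The list for $J$ contains all of $T_J$, so it determines every later list when $J$ increases. The state is a function of the seed and the set of rows, and it occupies at most $4k(h+1)+1=O(Q\log\phi^{-1})$ cells.

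For correctness, apply Chernoff's bound at two indices: the largest $j$ with $N2^{-j}\ge2k$, if there is one, and the least $j\ge0$ with $N2^{-j}\le k/2$. Except with probability $2e^{-k/6}$, we get
$$N2^{-J}<2k,\qquad\text{and}\qquad J=0\ \text{ or }\ N2^{-J}>k/4 .$$
Then $\mu<4k$, so the requested row is held if it exists. If $j_0=0$, the answer is exact. Otherwise $k/4<\mu<4k$, which leaves at most four possible values of $j_0$. By Lemma 13 and a union bound, the total failure probability is at most $10\exp(-\eta^2k/12)\le\delta$.

Together with Lemmas 11 and 12, this settles Problem 2.

**Theorem 2** *Let $0<\phi\le1/2$, $0<\epsilon\le\phi/8$ and $0<\delta\le1/16$, and put $Q=(\phi/\epsilon)^2\ln\delta^{-1}$. In the model of Section 1.2, the least space of an answer-invariant algorithm that returns an $\epsilon$-approximate $\phi$-quantile with probability at least $1-\delta$ is*
$$\Theta\big(\min\{Q,\lceil\phi N\rceil\}\big)\ \text{ if }N\text{ is known},\qquad\Theta\big(Q\log\phi^{-1}\big)\ \text{ if }N\text{ is unknown}.$$
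*The implied constants are absolute.* □

The lower bounds use the space only through (2). They therefore also hold if $m$ merely bounds the expected number of cells occupied after each fixed prefix.

Theorem 2 shows that the extreme value estimator of [MRL99], with its sample drawn by hashing, is optimal among answer-invariant algorithms that know $N$. Its memory is stated there as $(\phi/\epsilon)(1+\log\delta^{-1})$. That has the order of $Q$ when $\phi/\epsilon$ is bounded, but the square is needed in general. The divergence between Bernoulli distributions with means $\phi$ and $\phi\pm\epsilon$ has order $\epsilon^2/\phi$.

## 7 Conclusions

In the comparison model, the distribution of an approximate quantile can be made exactly independent of the arrival order in space linear in $\epsilon^{-1}$, without knowing $N$. Making the answer itself independent of the order forces the quadratic cost of sampling. Under that requirement, not knowing $N$ costs a further factor $\Theta(\log\phi^{-1})$ on long inputs.

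Three questions remain open. Theorem 1 is a factor $\log\log\delta^{-1}$ above the unrestricted bound of [KLL16], and we do not know whether this factor is necessary. Theorem 1 also concerns one quantile at a time; we make no claim about the joint distribution of several quantiles read from one summary. Finally, Theorem 2 assumes exact agreement between orders, and its proof does not cover algorithms that agree only with high probability.
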